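# Clique counting in MapReduce: less work in the same space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the exact counting of $k$-cliques, for constant $k$, in a graph with $m$ edges. Finocchi, Finocchi and Fusco solve this problem in three MapReduce rounds with $O(m^{3/2})$ total space, $O(m)$ local space and $O(m^{k/2})$ work. With the same rounds and the same space, we reduce the work to $O(m^{0.458k+4.1})$, and also to $O(m^{0.461k+0.28})$, which is better for moderate $k$. The algorithm is deterministic and improves on $m^{k/2}$ for every $k\ge7$. It counts the cliques without listing them. Among algorithms whose space exponent does not grow with $k$, the best earlier bound we know of for large $k$ is $m^{0.4975k+O(1)}$, which follows from recent work of Ameli, Mohrin and Nederlof.

The main ingredient is a sequential algorithm that counts the $\ell$-cliques of an $N$-node graph, for constant $\ell$, in $O(N^{0.915\ell+8})$ time and $O(\log N)$ bits of working memory. It also yields an $O(1.885^n)$-time, polynomial-space algorithm for unweighted Max-Cut, improving on $O(1.994^n)$. Finally, we give a two-round exact MapReduce algorithm with almost the same work, total space $O(m^{1+\delta})$ for any constant $\delta\in(0,1/2)$, and local space that is sublinear with high probability.

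**Keywords:** clique counting, graph algorithms, MapReduce, space-bounded computation, linear codes

## 1 Introduction

The number of small cliques is a basic statistic of social and other large networks, and computing it becomes expensive quickly as the clique size $k$ grows. A MapReduce cluster can share this cost among many machines, but only if the intermediate data stay small: whatever a round produces has to be stored and shuffled. It is therefore natural to ask how little work suffices when the space is bounded by a fixed polynomial, the same for all $k$.

Building on the triangle algorithms of Suri and Vassilvitskii [14], Finocchi, Finocchi and Fusco [7] count $k$-cliques in three rounds with $O(m^{3/2})$ total space and $O(m^{k/2})$ work. Their local space is $O(m)$ and their local time is $O(m^{(k-1)/2})$. This work is optimal for listing. Counting is faster with fast matrix multiplication [12], but the known ways of obtaining the full speedup need space $m^{\Omega(k)}$ [6, 12]. Only recently did Ameli, Mohrin and Nederlof [4] show that a constant fraction of the exponent can be saved in small space. They count the 6-cliques of an $N$-node graph in $O(N^{5.97})$ time and logarithmic space. Grouping nodes gives $N^{0.995\ell+O(1)}$ time for $\ell$-cliques, and running this inside the reducers of [7] gives work $m^{0.4975k+O(1)}$. Appendix A covers further related work.

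**Our results.** We raise the fraction of the exponent that is saved from $0.5\%$ to $8.5\%$. Clique sizes are constants throughout.

- We count $k$-cliques with the rounds and space of [7] and with work $O(m^{\min\{k/2,\ 0.461k+0.28,\ 0.458k+4.1\}})$. The bound on local time is smaller than this by a factor $\sqrt m$ (Theorem 1).
- Sequentially, we count $\ell$-cliques in logarithmic space and $O(N^{0.915\ell+8})$ time. For $\ell=6$ the time is $O(N^{5.793})$ (Theorem 2). As a consequence, unweighted Max-Cut takes $O(1.885^n)$ time in polynomial space (Corollary 1). All three bounds improve on those obtained from [4], the first for large $\ell$.
- For any constant $\delta\in(0,1/2)$, two rounds and $O(m^{1+\delta})$ total space suffice, at the price of a factor $m^{\delta/10}$ in work. The count is always exact, and the local space is $O(m^{1-\delta/(k-2)})$ with high probability (Theorem 3).

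The gain concerns the coefficient of $k$ under a fixed polynomial space bound. Matrix multiplication remains faster when space is unrestricted, and also for small $k$; Section 3 gives the comparison.

We write the count as a signed sum in which bits of node labels have been exchanged, and we evaluate each term in the cheaper of two orders. Choosing the evaluation term by term is an idea of [2, 4, 8]. Digit exchanges are used in [2, 8], and exchanges indexed by a linear code go back to Alon, Moitra and Sudakov [3]. The step that is new, to our knowledge, is an expansion along a *chain of cosets* of a code, with a separate code for each pair of clique nodes. In every term of this expansion the product of the two available savings is large, and neither evaluation needs a table.

## 2 Preliminaries

We follow the notation and conventions of [7]. The input graph $G$ has $m$ edges, no isolated nodes, and $q_k$ cliques on $k$ nodes. It is given as a list of edges whose endpoints carry their degrees, and $m$ is known. We write $u\prec v$ if $u$ has smaller degree than $v$, with ties broken by label. The *high-neighborhood* $\Gamma^+(u)$ consists of the neighbors $v$ of $u$ with $u\prec v$. Its size is $d_u$, and it induces the subgraph $G^+(u)$.

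Logarithms are binary, and $|g|$ is the Hamming weight of a bit string $g$. Hidden constants may depend on the clique size, and so may the polylogarithmic factors hidden by $\tilde O$. We set
$$\Lambda(\theta)=1-\log(1+2^{-\theta}),\qquad \lambda=\Lambda(1)=\log(4/3)=0.415037\ldots$$
The function $\Lambda$ is increasing and $\Lambda(0)=0$. Our running times are expressed through
$$e(6)=5.793,\qquad e(\ell)=\min\{\ell,\ 0.921\ell+0.48,\ 0.915\ell+8\}\quad\text{for }\ell\ne6 .$$

**MapReduce.** A round applies a map function to every key-value pair, groups the resulting pairs by key, and applies a reduce function to every group. Each map or reduce instance runs on a RAM with $O(\log m)$-bit words. *Local* space and time are maxima over the instances, while *total space* and *work* are sums. As in [7], the output is a list of partial counts that add up to $q_k$. The class $\mathcal{MRC}$ [10] requires $O(m^{1-\varepsilon})$ local space and $O(m^{2-2\varepsilon})$ total space for some $\varepsilon>0$. "With high probability" means with probability at least $1-1/m$ for large $m$.

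## 3 Exact counting

A $k$-clique with smallest node $u$ corresponds to a $(k-1)$-clique of $G^+(u)$. Algorithm 1 assembles the graphs $G^+(u)$ exactly as [7] does. Only the last reducer is different.

> **Algorithm 1**
>
> **Round 1: high-neighborhoods.** Send each edge to its smaller endpoint. The reducer of $u$ outputs $\Gamma^+(u)$.
>
> **Round 2: edge tests.** For all $x\prec y$ in $\Gamma^+(u)$, send $u$ to key $(x,y)$. Each edge of $G$ sends a marker to its own key. A reducer outputs its list of nodes only if it received the marker.
>
> **Round 3: local counting.** Send each edge to the nodes on its list. The reducer of $u$ builds the adjacency matrix of $G^+(u)$ and counts its $(k-1)$-cliques using Theorem 2.

All proofs are in Appendix B.

**Theorem 1.** *Let $k\ge3$ be a constant and let $e=e(k-1)$. Algorithm 1 counts the $k$-cliques of $G$ deterministically in three rounds, with $O(m^{3/2})$ total space, $O(m)$ local space, $O(m^{e/2})$ local time, and work*
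$$O\big(m^{(e+1)/2}\big)\subseteq O\big(m^{\min\{k/2,\ 0.461k+0.28,\ 0.458k+4.1\}}\big).$$

**Theorem 2.** *Let $\ell\ge2$ be a constant. Consider a graph with $N$ nodes, or an $\ell$-partite graph with at most $N$ nodes per part, accessed through unit-cost adjacency tests. Its $\ell$-cliques can be counted deterministically with $O(\log N)$ bits of working memory, within either of the following time bounds:*

1. *$\tilde O(N^{\ell-\lambda(s-1)/2})$, for any integer $s\ge2$ such that $\ell\ge\ell_s:=2s+\lceil\lambda(s-1)/2\rceil+\lceil\lambda s\rceil$;*
2. *$O(N^{e(\ell)})$.*

**Discussion.** A reducer has enough memory to multiply $N\times N$ matrices. In that space, the 6-clique algorithm of Björklund and Kaski [6], combined with enumeration of the other nodes, counts $\ell$-cliques in $O(N^{\ell-6+2\omega+\varepsilon})$ time. Here $\omega$ is the matrix multiplication exponent. With $\omega\le9/4$ [13], this saves $1.5$ in the exponent for every $\ell\ge6$. The saving in Theorem 2 is smaller for small $\ell$. It reaches $4\lambda>1.66$ at $\ell=\ell_9=24$ and grows linearly with $\ell$.

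## 4 Counting in logarithmic space

Our algorithm calls a clique counter on smaller problems with parts of unequal size, so we work in the following setting. An *instance* has a constant number of *parts*, each of the form $\{0,1\}^\tau$ for some *length* $\tau\ge0$. There is a 0/1 *test* on the elements of each part, and a 0/1 test on pairs of elements for every two parts. The *count* of the instance is the number of ways to pick one element per part so that all tests succeed. We write $\nu$ for the sum of the lengths, and $t\ge1$ for an upper bound on each length. Here $\tilde O$ hides factors polynomial in $t$.

We call $(c,C)$, with $0<c\le1$ and $C\ge0$, *attainable* if, for every fixed number of parts, the count can be computed deterministically with $\tilde O(2^{c\nu+Ct})$ steps and tests and with $O(t)$ bits of memory. Exhaustive search shows that $(1,0)$ is attainable.

**Exchanging bits.** Let $x,y,g\in\{0,1\}^\tau$. The *mask* $g$ acts on the pair $(x,y)$ by exchanging the bits of $x$ and $y$ in the positions where $g$ has a one. This is an action of the group $\mathbb F_2^\tau$.

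Let $L=\lceil\lambda\tau\rceil$ and let $M$ be a $\tau\times L$ matrix over $\mathbb F_2$. For $v\in\mathbb F_2^L$ and a pair $p$, we write $v\cdot p$ for the result of applying the mask $Mv$ to $p$. Let $V_j\subseteq\mathbb F_2^L$ be the span of the first $j$ unit vectors, and put
$$Q_j=V_{j+1}\setminus V_j\quad(0\le j<L),\qquad Q_L=V_L .$$
Each $Q_j$ is a coset of $V_j$. Since $V_L$ is the disjoint union of $\{0\},Q_0,\dots,Q_{L-1}$, every integer-valued function $H$ on pairs satisfies
$$H(p)=\sum_{v\in Q_L}H(v\cdot p)-\sum_{j<L}\ \sum_{v\in Q_j}H(v\cdot p).\tag{1}$$

**Lemma 1.** *For $0\le\tau\le t$, one can find in $\tilde O(2^{2t})$ time and $O(t)$ bits a matrix $M$, described by $O(t)$ bits, such that for all $0\le j\le L$:*

*(a) the number of orbits of $V_j$ on pairs is at least $2^{2\tau-j}$ and at most $O(t^2\,2^{2\tau-j})$;*

*(b) $\sum_{v\in Q_j}2^{-\theta|Mv|}=O(t^2\,2^{\,j-\Lambda(\theta)\tau})$ for every $\theta\in[0,1]$.*

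**The expansion.** Suppose that the parts are arranged into $s$ *pairs* and two *groups*, and that both parts of pair $i$ have length $\tau_i$. Put $T=\sum_i\tau_i$. Let $Z$ and $W$ be the Cartesian products of the parts in the two groups. A choice of one element per part is a triple $(p,z,w)$, where $p=(p_1,\dots,p_s)$, $p_i=(x_i,y_i)$, $z\in Z$ and $w\in W$. The product of all tests has the form
$$P(p)\,R(z,w)\prod_{i=1}^s\varphi_i(x_i,w)\,\psi_i(y_i,w)\,\chi_i(p_i,z).$$
Here $P$ collects the tests that involve only paired parts, and $R$ those that involve only the groups. The factors $\varphi_i$, $\psi_i$ and $\chi_i$ collect the tests between their two arguments.

Give each pair a matrix $M_i$ from Lemma 1, with its own $L_i$, $V_{i,j}$ and $Q_{i,j}$. Define
$$H_i(p_i,z,w)=\psi_i(y_i,w)\,\chi_i(p_i,z),\qquad H_{i,j}(p_i,z,w)=\sum_{v\in Q_{i,j}}H_i(v\cdot p_i,z,w).$$
We apply (1) to each $H_i$ and leave $P$ and the $\varphi_i$ untouched. The count becomes
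$$\sum_{\mathbf j}(-1)^{|\{i\,:\,j_i<L_i\}|}\,S_{\mathbf j},\qquad S_{\mathbf j}=\sum_{p,z,w}P(p)R(z,w)\prod_i\varphi_i(x_i,w)\,H_{i,j_i}(p_i,z,w),\tag{2}$$
where $\mathbf j=(j_1,\dots,j_s)$ and $0\le j_i\le L_i$. There are at most $(t+1)^s=\tilde O(1)$ terms.

**Two evaluations.** Let $J=\sum_i j_i$. When $J$ is large, the functions $H_{i,j_i}$ are constant on large orbits, and the sum over $z$ is needed only once per tuple of orbits. When $J$ is small, there are few masks and we can treat them one at a time. After an exchange, $\psi_i$ reads bits of $x_i$ in place of some bits of $y_i$. The sum over $w$ does not depend on the displaced bits and need not be repeated for them.

**Lemma 2.** *Let $(c,C)$ be attainable and let $\mu=\Lambda(1-c)$. Given the matrices $M_i$, the term $S_{\mathbf j}$ can be computed with $O(t)$ bits within either of the time bounds*
$$\tilde O\Big(|W|\,2^{2T-J}\big(2^{cJ+Ct}+|Z|\,2^{\lambda t}+2^{2\lambda t}\big)\Big),\tag{3}$$
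$$\tilde O\Big(|Z|\,2^{2T+J+Ct}\big(2^{-\mu T}+|W|^c\,2^{-\lambda T}\big)\Big).\tag{4}$$

For $(c,C)=(1,0)$ and large enough groups, these bounds save factors of about $2^J$ and $2^{\lambda T-J}$ over exhaustive search. One of the two is at least $2^{\lambda T/2}$, and this leads to the first bound of Theorem 2. The faster counter can then be used for the inner sums.

**Lemma 3.** *Let $(c,C)$ be attainable, with $c$ rational, and set*
$$\mu=\Lambda(1-c),\qquad\beta=\frac{\lambda-\mu}{c},\qquad\rho=\frac{\beta+\mu}{2},\qquad c'=1-\frac{\rho}{2+\beta+c\rho}.$$
*Then $(c',C+4)$ is attainable. In particular, $(0.9145,\,8)$ is attainable.*

As in [4], the reduction of Williams [15] carries the result over to Max-Cut.

**Corollary 1.** *The size of a maximum cut in an unweighted $n$-node graph can be computed deterministically in $O(1.885^n)$ time and polynomial space.*

## 5 Sublinear local space

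Like the exact algorithm of [7], Algorithm 1 may need linear local space and so lies outside $\mathcal{MRC}$. Bucketing, in the manner of [1, 14], removes this obstacle and is compatible with Theorem 2. Fix $\delta\in(0,1/2)$ and let $b=\lceil m^{\delta/(k-2)}\rceil$.

> **Algorithm 2**
>
> **Round 1: bucket assignment.** Collect $\Gamma^+(u)$ as before. If it is nonempty, the reducer of $u$ draws $h(u)\in\{1,\dots,b\}$ uniformly and independently. It outputs a record $(u,v,h(u))$ for each $v\in\Gamma^+(u)$.
>
> **Round 2: counting by chunks.** Send each record to every key $(i_1,\dots,i_{k-1})\in\{1,\dots,b\}^{k-1}$ that contains $h(u)$. The reducer with this key does the following for each $u$ with $h(u)=i_1$.
>
> 1. Form $D_r=\{v\in\Gamma^+(u):h(v)=i_r\}$ for $2\le r<k$, and $D_k=\Gamma^+(u)$. Skip $u$ if one of these sets is empty.
> 2. Cut each $D_r$ into as few chunks as possible of size at most $N_u=\lceil d_u/b\rceil$.
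> 3. For each choice of one chunk per set, use Theorem 2 to count the tuples $(v_2,\dots,v_k)$ from these chunks with $v_{r'}\in\Gamma^+(v_r)$ for all $r<r'$.
>
> The reducer outputs the sum of its counts.

**Theorem 3.** *Let $k\ge3$ and $\delta\in(0,1/2)$ be constants and let $e=e(k-1)$. Algorithm 2 always counts the $k$-cliques of $G$ exactly, in two rounds, with $O(m^{1+\delta})$ total space and $O(m^{(e+1)/2+\delta/10})$ work. With high probability its local space is $O(m^{1-\delta/(k-2)})$.*

**Discussion.** Algorithm 2 meets the space requirements of $\mathcal{MRC}$ with high probability. At the same total space, and up to logarithmic factors, parallel join algorithms [11] achieve the smaller local space $m^{1-2\delta/(k-2)}$. They enumerate the cliques, however, and so spend $\Omega(m^{k/2})$ work in the worst case.

## 6 Concluding remarks

We have shown that $k$-cliques can be counted with work $m^{0.458k+O(1)}$ and with communication whose exponent is independent of $k$. The results are asymptotic. The number of terms in (2) is a power of $\log m$ that grows with $k$, and we have not run experiments. With unrestricted space, [12] and [13] give work $m^{(0.375+\varepsilon)k+O(1)}$. We do not know whether this can be matched within a fixed polynomial space bound.

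## Appendix A: extended related work

Parallel algorithms for cliques have mostly been based on enumeration. This holds for the partition and multiway join algorithms [1, 11, 14] and for the neighborhood algorithm [7]. Biswas et al. [5] reach local space $n^\delta$ on $n$-node graphs of arboricity $\alpha$, in $O(\log\log n)$ rounds. Their total space $O(m\alpha^{k-2})$ grows with $k$.

Among algebraic algorithms, that of Nešetřil and Poljak [12] takes $O(N^{(\omega+\varepsilon)\ell/3})$ time and $O(N^{2\ell/3})$ space when $3$ divides $\ell$. Björklund and Kaski [6] lower the space to $O(N^{\ell/3})$ when $6$ divides $\ell$. The result closest to ours is that of Ameli, Mohrin and Nederlof [4]. They decompose the count, pick the faster evaluation for each term, and derive an $O(1.994^n)$-time polynomial-space algorithm for Max-Cut.

Alman et al. [2] and Fischer [8] count hypercliques faster than exhaustive search. They expand the identity, digit by digit, into an exchange and an antisymmetrization, and they mix evaluation orders. As explained in [2], the sum-of-squares formulas of Hrubeš [9] can be read as a decomposition of the same kind. Our masks are the partial transposes of [2], and identity (1) takes the place of the digit-by-digit expansion. Alon, Moitra and Sudakov [3] exchange the coordinates of two strings along the words of a linear code in order to split a nearly complete bipartite graph into induced matchings. The orbits in Lemma 1 are classes of that kind.

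## Appendix B: proofs

### Standard tools

**Fact I.** *We have $d_u\le\sqrt{2m}$ for every $u$, and $\sum_u d_u=m$. Hence $\sum_u d_u^{\,a}=O(m^{(a+1)/2})$ for every constant $a\ge1$.*

Indeed, each of the $d_u$ nodes in $\Gamma^+(u)$ has degree at least $d_u$, and all degrees add up to $2m$.

**Fact II (Burnside).** *The number of orbits of a finite group acting on a finite set is the average number of fixed points of its elements.*

**Fact III (Chernoff).** *A sum of independent random variables with values in $[0,\Delta]$ and total mean $E$ exceeds $2E$ with probability at most $\exp(-E/(3\Delta))$.*

### Counting in logarithmic space

**Proof of Lemma 1.** The case $\tau=0$ is trivial, so let $\tau\ge1$. Consider a random Toeplitz matrix, $M_{ab}=\xi_{a-b}$, with independent uniform bits $\xi_i$. If $b$ is the first nonzero position of $v\neq0$, then $(Mv)_a$ is $\xi_{a-b}$ plus bits of smaller index. Hence $Mv$ is uniform in $\{0,1\}^\tau$.

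We require that, for all $1\le j\le L$ and $0\le r\le\tau$,
$$\big|\{v\in V_j\setminus\{0\}:|Mv|=r\}\big|\le(\tau+1)^2\,2^{j-\tau}\binom{\tau}{r}.\tag{5}$$
By Markov's inequality each condition fails with probability at most $(\tau+1)^{-2}$. There are $L(\tau+1)<(\tau+1)^2$ conditions, so some Toeplitz matrix satisfies them all. We find one by trying the $2^{\tau+L-1}$ candidates. This takes $O(t)$ bits and $\tilde O(2^{\tau+2L})$ time, which is $\tilde O(2^{2t})$ because $1+2\lambda<2$.

Multiplying (5) by $2^{-\theta r}$ and summing over $r$ gives, for $0\le j\le L$,
$$\sum_{v\in V_j\setminus\{0\}}2^{-\theta|Mv|}\le(\tau+1)^2\,2^{j-\tau}(1+2^{-\theta})^\tau=(\tau+1)^2\,2^{j-\Lambda(\theta)\tau}.\tag{6}$$
For $j<L$, claim (b) follows because $Q_j\subseteq V_{j+1}\setminus\{0\}$. For $j=L$, the zero vector adds $1$, and $1\le2^{L-\Lambda(\theta)\tau}$ since $\Lambda(\theta)\le\lambda$.

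A mask $g$ fixes $(x,y)$ exactly when $x$ and $y$ agree wherever $g$ has a one. It therefore has $2^{2\tau-|g|}$ fixed points. By Fact II, the number of orbits of $V_j$ is
$$2^{2\tau-j}\Big(1+\sum_{v\in V_j\setminus\{0\}}2^{-|Mv|}\Big).$$
Since $j\le\lambda\tau+1$, inequality (6) with $\theta=1$ bounds the inner sum by $2(\tau+1)^2$. This proves (a). ∎

**Proof of Lemma 2.** Note that $|Q_{i,j_i}|=|V_{i,j_i}|=2^{j_i}\le2^{\lambda t+1}$.

*First evaluation.* Since $Q_{i,j_i}$ is a coset of $V_{i,j_i}$, the function $H_{i,j_i}(\cdot,z,w)$ is constant on each orbit of $V_{i,j_i}$. Represent an orbit by its lexicographically first pair $\bar p_i$, and let $\sigma_i(\bar p_i)$ be the number of $v\in V_{i,j_i}$ that fix $\bar p_i$. As $v$ ranges over $V_{i,j_i}$, the pair $v\cdot\bar p_i$ visits each element of the orbit $\sigma_i(\bar p_i)$ times. Therefore
$$S_{\mathbf j}=\sum_w\ \sum_{\bar p_1,\dots,\bar p_s}\frac{A(\bar p,w)\,B(\bar p,w)}{\prod_i\sigma_i(\bar p_i)},$$
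where the divisions are exact and, with $x(\cdot)$ denoting the first component of a pair,
$$A(\bar p,w)=\sum_{v\in\prod_iV_{i,j_i}}P(v_1\cdot\bar p_1,\dots,v_s\cdot\bar p_s)\prod_i\varphi_i\big(x(v_i\cdot\bar p_i),w\big),$$
$$B(\bar p,w)=\sum_zR(z,w)\prod_iH_{i,j_i}(\bar p_i,z,w).$$

Fix $\bar p$ and $w$. Every test occurring in $A$ depends on at most two of the $v_i$. Thus $A$ is the count of an instance with parts of lengths $j_1,\dots,j_s\le t$, each of whose tests costs $\tilde O(1)$ steps and $O(1)$ original tests. It can be computed in $\tilde O(2^{cJ+Ct})$ time.

To compute $B$, loop over $z$, evaluate the $s$ sums $H_{i,j_i}$ one after another, and multiply them. This takes $\tilde O(|Z|\sum_i2^{j_i})=\tilde O(|Z|2^{\lambda t})$ time.

It remains to enumerate the representatives. Let $o_i$ be the number of orbits for pair $i$. We use $s$ nested loops. Loop $i$ scans all $2^{2\tau_i}$ pairs. For each pair it decides in $\tilde O(2^{j_i})$ time whether it is a representative, and finds $\sigma_i$. Only representatives enter the next loop. By Lemma 1(a) we have $2^{2\tau_i}\le o_i2^{j_i}$. So, for fixed $w$, loop $i$ costs in total
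$$\tilde O\big(o_1\cdots o_{i-1}\,2^{2\tau_i+j_i}\big)\subseteq\tilde O\big(o_1\cdots o_s\,2^{2\lambda t}\big).$$
Lemma 1(a) also gives $o_1\cdots o_s=\tilde O(2^{2T-J})$. Adding the three costs over all $w$ and $\bar p$ proves (3).

*Second evaluation.* Expand the sums $H_{i,j_i}$ and fix $v\in\prod_iQ_{i,j_i}$. Put $g_i=M_iv_i$ and $\gamma(v)=\sum_i|g_i|$. Split $y_i$ into the bits $y_i^0$ where $g_i$ is zero and the bits $y_i^1$ where $g_i$ is one. The second component $\hat y_i$ of $v_i\cdot p_i$ agrees with $y_i$ in the former positions and with $x_i$ in the latter. So it does not depend on $y_i^1$, and
$$S_{\mathbf j}=\sum_z\sum_v\sum_{x,y^0}\Big[\sum_{y^1}P(p)\prod_i\chi_i(v_i\cdot p_i,z)\Big]\Big[\sum_wR(z,w)\prod_i\varphi_i(x_i,w)\,\psi_i(\hat y_i,w)\Big].$$

Fix $z,v,x,y^0$. Tests whose arguments are all fixed are evaluated directly. Up to these constant factors, the first bracket is the count of an instance with parts of lengths $|g_1|,\dots,|g_s|$. Likewise, the second bracket is the count of an instance on the parts of $W$. The two counts take $\tilde O\big(2^{Ct}(2^{c\gamma(v)}+|W|^c)\big)$ time. There are $2^{2T-\gamma(v)}$ choices of $(x,y^0)$, so the total time is
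$$\tilde O\Big(|Z|\,2^{2T+Ct}\sum_v\big(2^{-(1-c)\gamma(v)}+|W|^c\,2^{-\gamma(v)}\big)\Big).$$
By Lemma 1(b),
$$\sum_v2^{-\theta\gamma(v)}=\prod_i\sum_{v_i\in Q_{i,j_i}}2^{-\theta|M_iv_i|}=\tilde O\big(2^{J-\Lambda(\theta)T}\big).$$
Taking $\theta=1-c$ and $\theta=1$ proves (4).

*Memory.* Both evaluations keep a constant number of indices, matrix descriptions and integers of magnitude $2^{O(t)}$. The inner instances are never stored, since their tests are computed on demand. The inner calls run one at a time and use $O(t)$ bits each. ∎

**Proof of Lemma 3.** Since $0\le\mu\le\lambda$, both $\beta$ and $\rho$ are nonnegative. Let $T_0=\nu/(2+\beta+c\rho)$. The relation $2\rho=\beta+\mu$ gives
$$c'\nu=\big(2+\beta-(1-c)\rho\big)T_0=\big(2-\mu+(1+c)\rho\big)T_0 .\tag{7}$$

Move parts into the first group until their total length reaches $c\rho T_0$. Then move parts into the second group until their total length reaches $\beta T_0$. Stop early if the parts run out. The remaining parts have total length at most $2T_0$.

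Sort the remaining parts by decreasing length, adding a part of length zero if their number is odd, and pair consecutive ones. Pad the shorter part of each pair to the length of the longer. The new bits are forced to zero by the test of that part and ignored by all other tests, so the count is unchanged. Because the lengths are sorted, the padding adds at most $t$ bits in total. Hence
$$|Z|\le2^{c\rho T_0+t},\qquad|W|\le2^{\beta T_0+t},\qquad T\le T_0+t/2 .$$

Find the matrices of Lemma 1, in $\tilde O(2^{2t})$ time, and evaluate the terms of (2) one at a time.

If $J\ge\rho T_0$, use (3). We have $|W|2^{2T}\le2^{(2+\beta)T_0+2t}$. Each of the quantities
$$2^{-(1-c)J+Ct},\qquad|Z|\,2^{\lambda t-J},\qquad2^{2\lambda t-J}$$
is at most $2^{-(1-c)\rho T_0+(C+2)t}$. By (7), the time is $\tilde O(2^{c'\nu+(C+4)t})$.

If $J<\rho T_0$, use (4). We have $|Z|2^{J+Ct}\le2^{(1+c)\rho T_0+(C+1)t}$. Since $c\beta=\lambda-\mu$, both $2^{(2-\mu)T}$ and $|W|^c2^{(2-\lambda)T}$ are at most $2^{(2-\mu)T_0+2t}$. By (7), the time is $\tilde O(2^{c'\nu+(C+3)t})$.

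The real thresholds are needed only up to an additive constant, which changes these bounds by a constant factor. So $O(\log t)$ bits of precision suffice. As (2) has $\tilde O(1)$ terms, $(c',C+4)$ is attainable.

Starting from $(1,0)$ we have $\mu=0$, $\beta=\lambda$ and $\rho=\lambda/2$, so
$$c'=1-\frac{\lambda}{4+3\lambda}=0.92087\ldots$$
Thus $(0.921,4)$ is attainable. For $c=0.921$ we have $\mu=0.03895\ldots$, $\beta=0.40833\ldots$ and $\rho=0.22364\ldots$. Then $2+\beta+c\rho<2.6144$, and $c'<1-0.2236/2.6144<0.9145$. ∎

**Proof of Theorem 2.** For an ordinary graph, take $\ell$ copies of the node set and divide the resulting count by $\ell!$. We may assume $N\ge2$. Pad each part to $\{0,1\}^t$ with $t=\lceil\log N\rceil$, letting the tests reject the added elements. This at most doubles $N$, so we may assume $N=2^t$.

*First bound.* Form $s$ pairs. Put $a=\lceil\lambda(s-1)/2\rceil\ge1$ parts in the first group and the remaining $a'\ge\lambda s$ parts in the second. Then $T=st$, $|Z|=N^a$, $|W|=N^{a'}$ and $\ell=2s+a+a'$. With $(c,C)=(1,0)$, bounds (3) and (4) become
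$$\tilde O\big(N^{\ell-a}+N^{\ell+\lambda}2^{-J}\big)\qquad\text{and}\qquad\tilde O\big((N^{\ell-a'}+N^{\ell-\lambda s})2^J\big)=\tilde O\big(N^{\ell-\lambda s}2^J\big).$$
Use the former if $2^J\ge N^{\lambda(s+1)/2}$ and the latter otherwise. In both cases the term costs $\tilde O(N^{\ell-\lambda(s-1)/2})$. There are $\tilde O(1)$ terms, and the $\tilde O(N^2)$ time for Lemma 1 is negligible.

*Second bound.* Exhaustive search takes $O(N^\ell)$ time. This settles $\ell\le5$, where $e(\ell)=\ell$. Since $\ell_2=6$ and $6-\lambda/2<5.793$, the first bound settles $\ell=6$.

Let $\ell\ge7$, and take the largest $s$ with $\ell_s\le\ell$. Then $s\ge2$ and
$$\ell\le\ell_{s+1}-1<\Big(2+\frac{3\lambda}{2}\Big)(s-1)+5+\frac{5\lambda}{2}.$$
Consequently
$$\frac{\lambda(s-1)}2>\frac{\lambda}{4+3\lambda}\Big(\ell-5-\frac{5\lambda}2\Big)>0.0791\,\ell-0.478,$$
so the first bound is $O(N^{0.921\ell+0.48})$. Finally, Lemma 3 with $\nu=\ell t$ gives time $\tilde O(N^{0.9145\ell+8})\subseteq O(N^{0.915\ell+8})$. We run the best of these three algorithms for the given $\ell$. ∎

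**Proof of Corollary 1.** Fix a large constant $\ell$ and split the nodes into $\ell$ sets of size at most $t=\lceil n/\ell\rceil$. The bipartitions of each set form one part of an instance, so $\nu=n$. Charge every edge to one pair of sets whose union contains its endpoints.

For each pair of sets, guess how many of the edges charged to it are cut. There are $n^{O(\ell^2)}$ guesses. Each defines an instance whose tests check the guessed values in polynomial time. The maximum cut size is the largest sum of a guess with positive count. By Lemma 3, the computation takes polynomial space and $2^{(0.9145+8/\ell)n}n^{O(1)}$ time. Since $2^{0.9145}<1.88492$, this is $O(1.885^n)$ when $\ell$ is large enough. ∎

### Exact counting

**Proof of Theorem 1.** In round 3, the reducer of $u$ receives exactly the edges of $G^+(u)$. Each $k$-clique is therefore counted once, at its smallest node.

Apart from the last reducers, the analysis is that of [7]. Round 1 moves $O(m)$ words. Rounds 2 and 3 move $O(m+\sum_ud_u^2)=O(m^{3/2})$ words, by Fact I. A single instance handles either $O(d_u^2)=O(m)$ pairs or a list of at most $2m$ nodes. Except for the last reducers, each instance runs in time linear in its input and output. These costs are within the claimed bounds because $e\ge2$.

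If $k=3$, the last reducer just counts its edges. Otherwise $e\ge3$. The reducer sorts and renames the at most $d_u$ nodes that occur in its input, and builds their adjacency matrix. This takes $O(d_u^2)$ space and $O(d_u^3)$ time. It then applies Theorem 2, in $O(d_u^{\,e})$ time. By Fact I, this is $O(m^{e/2})$ for one reducer and $O(m^{(e+1)/2})$ for all of them. The space is $O(m)$ for one reducer and $O(m^{3/2})$ in total. The numerical bounds follow by substituting $\ell=k-1$ in the definition of $e(\ell)$. ∎

### Sublinear local space

**Proof of Theorem 3.** *Correctness.* A reducer receives the bucket and the whole high-neighborhood of every node whose bucket occurs in its key. It can therefore form the sets $D_r$. It can also answer every test $v_{r'}\in\Gamma^+(v_r)$, since $r<k$. After sorting its input, it does so by binary search in $O(\log m)$ time per test.

Every counted tuple $(u,v_2,\dots,v_k)$ is a clique listed in increasing order. Conversely, let $v_1\prec\dots\prec v_k$ be a clique. Its first $k-1$ nodes have nonempty high-neighborhoods, so they have buckets. The clique is counted only at key $(h(v_1),\dots,h(v_{k-1}))$, for $u=v_1$, and for exactly one choice of chunks.

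*Space.* Each of the $m$ records is copied at most $(k-1)b^{k-2}=O(m^\delta)$ times, and every reducer uses space linear in its input. The total space is thus $O(m^{1+\delta})$. All instances other than the round 2 reducers use $O(\sqrt m)$ space.

The number of records in a given bucket is a sum of independent variables in $[0,\sqrt{2m}]$ with total mean $m/b$. By Fact III and a union bound, some bucket has more than $2m/b$ records with probability at most $b\exp(-\Omega(m^{1/2-\delta}))$. This is below $1/m$ for large $m$. Otherwise each round 2 reducer receives at most $2(k-1)m/b=O(m^{1-\delta/(k-2)})$ records.

*Work.* Routing, sorting and forming the chunks cost $\tilde O(m^{1+\delta})\subseteq O(m^{3/2})$ in total. Let $\ell=k-1$, fix a node $u$ with $d_u\ge1$, and put $K_u=\min\{d_u,2b\}$.

For each $2\le r<k$, the number of chunks of $D_r$, summed over the $b$ values of $i_r$, is at most $d_u$. It is also at most $d_u/N_u+b\le2b$, and hence at most $K_u$. The set $D_k$ has at most $K_u$ chunks as well. Over all reducers, node $u$ therefore causes at most $K_u^\ell$ calls to Theorem 2, each costing $O(N_u^{\,e}\log m)$.

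We have $K_uN_u\le4d_u$: if $d_u\le b$ then $N_u=1$, and otherwise $N_u\le2d_u/b$. It follows that $K_u^\ell N_u^{\,e}\le(2b)^{\ell-e}(4d_u)^e$. By Fact I, the calls for all nodes cost
$$O\big(b^{\ell-e}\,m^{(e+1)/2}\log m\big).$$
The definition of $e(\ell)$ gives $\ell-e\le0.085(\ell-1)=0.085(k-2)$. Hence $b^{\ell-e}\log m=O(m^{\delta/10})$, which proves the work bound. ∎
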